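# On the Complexity of Exponential Fitting with Box or Ball Constraints on the Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global solution of a separable least squares problem with bounded linear variables: fitting $p$ exponentials to $m$ equally spaced samples, where $p$ is part of the input. For nonnegative amplitudes and decay rates in a given interval, a box constraint on the amplitudes has a sharp computational threshold. If the box may be enlarged by the factor 2, a polynomial time algorithm attains $10\sqrt m$ times the optimal residual, up to any prescribed additive error. If it may only be enlarged by a fixed factor below 2, then attaining even $2^{m^c}$ times the optimal residual is NP-hard for every constant $c$. For a Euclidean ball, the same algorithm needs the factor $\sqrt2$, and the same hardness holds for the factor $1+1/(16p)$. The hardness for the ball persists when complex amplitudes and exponents are allowed and the data are exact samples of a positive sum of $p$ decaying exponentials. Our reductions use data with polynomially many digits.

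*Mathematics subject classification:* 65K05, 65D10, 68Q17.

*Key words:* Separable nonlinear least squares problem, Exponential fitting, Box constraint, Ball constraint, Approximation algorithm, NP-hardness.

## 1. Introduction

This paper concerns the data fitting problem

$$y_k\approx\sum_{j=1}^p a_je^{-b_jk},\qquad k=0,1,\dots,m-1, \tag{1.1}$$

with a bound on the amplitudes $a_j$. We assume $p\le m$, call $x_j=e^{-b_j}$ the nodes, and write

$$\rho(a,x)=\Big(\sum_{k=0}^{m-1}\Big|y_k-\sum_{j=1}^pa_jx_j^k\Big|^2\Big)^{1/2}. \tag{1.2}$$

Given rational $y$, $R>0$ and $0<\alpha<\beta\le1$, our basic problem is

$$\rho^*=\min\{\rho(a,x):\ a\ge0,\ \|a\|_q\le R,\ x\in[\alpha,\beta]^p\}. \tag{1.3}$$

The constraint is a box for $q=\infty$ and a ball for $q=2$. Nodes may coincide. By continuity, forbidding this would not change the infimum.

The variable projection method of Golub and Pereyra [6] eliminates unconstrained amplitudes by linear least squares. Kaufman [11] simplified its Jacobian, and Ruhe and Wedin [17] analyzed its asymptotic rate. Kaufman and Pereyra [12] treated equality constraints that are themselves separable.

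Liu and Yuan [14] observed that even a ball constraint obstructs the elimination, and that box and ball constraints are common in applications. They constructed unseparated methods with the asymptotic rate of variable projection, and proposed them as a basis for efficient constrained algorithms. Later work includes the linearize and project method [9], variable projection with a Tikhonov term [2], and variable projection with convex constraints on the nonlinear variables [19]. These are local methods. When the amplitudes are only required to be nonnegative, global methods can use convexity in the space of measures [1, 16, 18]. A bound on the individual amplitudes, however, does not fit into that convex formulation.

This leaves a basic question behind [14]. Does a bound on the linear variables only invalidate one technique, or does it make the problem intrinsically harder? We show that it makes the problem harder, and for the box we determine exactly how much relaxation restores tractability.

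1. In polynomial time one can find $a\ge0$ and $x\in[\alpha,\beta]^p$ with $\rho(a,x)\le10\sqrt m\,\rho^*+\epsilon$ and $\|a\|_q\le\kappa_qR$, where $\kappa_\infty=2$ and $\kappa_2=\sqrt2$ (Theorem 3.2).
2. Unless P = NP, the constant $\kappa_\infty=2$ cannot be lowered, even if $10\sqrt m$ is replaced by $2^{m^c}$ for any fixed $c$ (Theorem 4.1).
3. For the ball, the residual factor $2^{m^c}$ is NP-hard to attain with radius $(1+1/(16p))R$. This remains true for complex amplitudes and nodes, for a ball in the joint variable $(a,b)$, and for data that have an exact positive $p$-term fit when the ball is removed (Theorem 4.2).

The first result, with $R$ large, shows that the nonnegative problem without an upper bound can be approximated within $10\sqrt m$. Thus the inapproximability is caused by the bound. To our knowledge these three results are new.

Section 2 presents the algorithm and Section 3 analyzes it. The lower bounds are proved in Section 4, and Section 5 discusses their scope.

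## 2. An Unseparated Method

We identify a fit with the measure $\nu=\sum_ja_j\delta_{x_j}$ and write $\nu(P)=\sum_ja_jP(x_j)$.

### 2.1. Two facts on sign changes

Both facts are classical (see [10]). We include their short proofs.

**Lemma 2.1.** *If a nonzero real polynomial $Q$ is alternately $\ge0$ and $\le0$ at $L+1$ increasing points, then it has at least $L$ zeros, counted with multiplicity, in their convex hull.*

*Proof.* After dividing by a factor of constant sign, we may assume that all zeros of $Q$ lie in the hull. If $\deg Q<L$, its divided difference at the $L+1$ points vanishes. All terms of this divided difference have the same weak sign, so $Q$ vanishes at all these points. This is impossible. □

**Lemma 2.2.** *Let $D$ be a right-continuous step function on $[\alpha,\beta]$, and let $0\le k_1<\dots<k_L$ be integers. If the numbers $\int_\alpha^\beta t^{k_l}D(t)\,dt$ have alternating nonzero signs $\varsigma_l$, then there are $s_1<\dots<s_L$ with $\varsigma_lD(s_l)>0$.*

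*Proof.* Choose the points greedily from the left. If this fails, $[\alpha,\beta]$ splits into $L$ consecutive, possibly empty, intervals with $\varsigma_lD\le0$ on the $l$th.

Take a nonzero $P=\sum_l\lambda_lt^{k_l}$ vanishing at the $L-1$ break points, counted with multiplicity. By Descartes' rule, $P$ has no other positive zeros and its coefficients alternate strictly. Normalize it so that $\varsigma_l\lambda_l>0$. Then $P$ has sign $\varsigma_l$ inside the $l$th interval, so $\int PD\le0$. The hypothesis gives $\int PD>0$, a contradiction. □

### 2.2. Motivation

The Chebyshev–Markov–Stieltjes inequalities compare the cumulative weights of a Gaussian quadrature with those of any positive measure having the same moments [10, 13]. We need such a comparison when the moments are known only approximately.

Following the extremal principle of Markov and Krein, we minimize the first unobserved moment over a band around the data. The minimizer touches the two edges of the band alternately. This forces its cumulative weights to interlace those of every fit of the same mass lying well inside the band. We then divide its heavy atoms into equal parts, and the interlacing shows that $p$ terms are enough.

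### 2.3. The algorithm

**Algorithm 2.1.** (Extremal Fit and Splitting)

**Step 1** Given $\epsilon>0$, set $\tau=\epsilon/(5m)$.

**Step 2** If $\|y\|_\infty\le5\tau$, return $a=0$ with any admissible nodes. Otherwise set $M=y_0-\tau$. If $M\le0$, go to Step 6.

**Step 3** Let $X$ be a uniform grid on $[\alpha,\beta]$, including the end points, with the largest mesh $h\le\tau/(2mM)$. Over nonnegative measures on $X$, solve

$$\min\ \mu(x^m)\quad\text{s.t.}\quad\mu(1)=M,\quad|\mu(x^k)-y_k|\le4\tau\quad(1\le k<m). \tag{2.1}$$

If (2.1) is infeasible, go to Step 6.

**Step 4** Scan the solution from left to right. At each point $z$ that still carries mass, move any mass at $z+h$ to $z$. This gives

$$\hat\mu=\sum_{i=1}^Gw_i\delta_{z_i},\qquad w_i>0,\quad z_{i+1}\ge z_i+2h.$$

If $G>p$, go to Step 6.

**Step 5** For positive integers $e_i$ with sum $p$, replace the $i$th atom by $e_i$ terms with node $z_i$ and amplitude $w_i/e_i$. Choose the $e_i$ to minimize $\|a\|_q$. If $\|a\|_q\le\kappa_qR$, return this fit.

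**Step 6** Set $\tau:=2\tau$ and go to Step 2.

The grid is represented implicitly. Note that (2.1) does not involve $p$, $q$ or $R$.

## 3. Analysis of the Method

### 3.1. Comparison of amplitudes

**Theorem 3.1.** *Let $a^*\ge0$ and $x^*\in[\alpha,\beta]^p$ satisfy $\rho(a^*,x^*)\le\tau$, and suppose that $\|y\|_\infty>5\tau$. Then $M>0$, problem (2.1) is feasible, $G\le p$, and some choice of the $e_i$ gives*

$$\|a\|_\infty\le2\|a^*\|_\infty,\qquad\|a\|_2\le\sqrt2\,\|a^*\|_2. \tag{3.1}$$

*Proof.* The mass $M^*=\sum_j a_j^*$ lies in $[M,M+2\tau]$. If $M\le0$, then $\|y\|_\infty\le3\tau$, contrary to the assumption. Put

$$\nu=\frac{M}{M^*}\sum_ja_j^*\delta_{x_j^*}.$$

Then $\nu(1)=M$ and $|\nu(x^k)-y_k|\le3\tau$ for all $k<m$. Moving a total mass $M$ through distances at most $h$ changes these moments by at most $\tau/2$. Hence rounding $\nu$ to the grid gives a feasible point of (2.1).

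Let $\mu$ be the computed solution. Linear programming duality gives a polynomial

$$Q(x)=x^m+\sum_{k<m}\lambda_kx^k$$

that is nonnegative on $X$ and zero on the support of $\mu$. Moreover, $\mu(x^k)=y_k+4\tau\,\mathrm{sign}\,\lambda_k$ whenever $1\le k<m$ and $\lambda_k\ne0$. Define $D(t)=\nu([\alpha,t])-\hat\mu([\alpha,t])$. Since $4\tau>3\tau+\tau/2$, for each such $k$,

$$k\int_\alpha^\beta t^{k-1}D(t)\,dt=(\hat\mu-\nu)(x^k)\quad\text{has the sign of }\lambda_k. \tag{3.2}$$

The polynomial $Q$ vanishes at each $z_i$ and is nonnegative at a grid point between any two consecutive $z_i$. It is positive for large $x$, and $Q(\alpha)\ge0$. By Lemma 2.1 it has at least $L$ positive zeros, where $L=2G$ if $z_1>\alpha$ and $L=2G-1$ if $z_1=\alpha$.

By Descartes' rule, the coefficients of $Q$ contain a strictly alternating subsequence of length $L+1$ that ends with the leading coefficient. Discard its first and last members. By (3.2) and Lemma 2.2, $D$ alternates strictly at points $s_1<\dots<s_{L-1}$, ending with a negative value. (There are no such points when $L=1$.)

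The last $2G-2$ of these points form $G-1$ disjoint intervals $(s,s']$ with $D(s)>0>D(s')$. Each contains a node of $\hat\mu$. None contains $z_1$, because either $z_1=\alpha$, or $D(s_1)<0$ and hence $z_1\le s_1$. Therefore each contains exactly one of $z_2,\dots,z_G$. Writing $W_i=w_1+\dots+w_i$ and $W_0=0$, the interval containing $z_i$ gives

$$W_{i-1}<\nu([\alpha,s])\le\nu([\alpha,s'])<W_i,\qquad i=2,\dots,G. \tag{3.3}$$

Order the $p$ terms of $\nu$ by their nodes, and let $0=A_0\le\dots\le A_p=M$ be the partial sums of their amplitudes. These numbers cut $[W_{i-1},W_i]$ into $n_i$ pieces of positive lengths $\ell_{il}$. We have $\sum_i(n_i-1)\le p-1$, and (3.3) shows that $n_i\ge2$ for $i\ge2$. Thus $e_i=\lceil n_i/2\rceil$ satisfies

$$\sum_ie_i\le n_1+\sum_{i\ge2}(n_i-1)\le p.$$

In particular $G\le p$. The pieces subdivide the intervals $[A_{j-1},A_j]$, whose lengths are at most $a_j^*$. Consequently

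$$\frac{w_i}{e_i}\le\frac{n_i}{e_i}\|a^*\|_\infty\le2\|a^*\|_\infty,\qquad
\sum_i\frac{w_i^2}{e_i}\le\sum_i\frac{n_i}{e_i}\sum_l\ell_{il}^2\le2\|a^*\|_2^2.$$

Increasing $e_1$ until $\sum_i e_i=p$ preserves both inequalities. □

### 3.2. Global error bound and running time

**Theorem 3.2.** *For problem (1.3) with $q\in\{2,\infty\}$, Algorithm 2.1 returns rational $a\ge0$ and $x\in[\alpha,\beta]^p$ such that*

$$\|a\|_q\le\kappa_qR,\qquad\rho(a,x)\le10\sqrt m\,\rho^*+\epsilon. \tag{3.4}$$

*It can be implemented in time polynomial in the binary length of $(y,R,\alpha,\beta,\epsilon)$.*

*Proof.* Every returned fit has componentwise error at most $5\tau$. By Theorem 3.1, the algorithm stops no later than the first round with $\tau\ge\rho^*$. The final $\tau$ is therefore at most $\max\{\epsilon/(5m),2\rho^*\}$, which proves (3.4). Since $\rho^*\le\|y\|_2$, the number of rounds is polynomial.

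The dual of (2.1) is feasible and has $O(m)$ variables, and each of its constraints has polynomial length. Its separation problem is to find a grid point at which a given rational polynomial of degree $m$ is negative, or to certify that there is none. Real root isolation does this in polynomial time.

For a rational polyhedron with inequalities of polynomial length, polynomial time separation yields exact optimization in polynomial time, together with optimal multipliers of polynomial support [7, Sections 6.4–6.5]. These multipliers solve (2.1), and an unbounded dual signals infeasibility. Finally, Step 5 is a dynamic program over the index $i$ and the number of terms already used. □

## 4. Lower Bounds

We reduce from SUBSET SUM [4]: given positive integers $v_1,\dots,v_L$ and $T$, with $L\ge2$, is $T$ the sum of a subfamily? Encoding this problem by polynomial interpolation is an idea from coding theory [3, 5, 8]. Cubic building blocks and local root counting, which we use in Lemma 4.2, also occur in Löfberg's reduction for output feedback [15].

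### 4.1. From moments to samples

Let $\ell$ be the length of the instance. The letter $K$ denotes a bound of the form $2^{\mathrm{poly}(\ell)}$, which may increase finitely many times, and $O(t)$ means at most $Kt$ in modulus. Each construction has a small parameter, and *$K$ depends neither on that parameter nor on the fit under consideration*. All smallness requirements are therefore met by a parameter of the form $2^{-\mathrm{poly}(\ell)}$.

We use two standard estimates. A rational matrix of polynomial binary length has a pseudoinverse of norm at most $K$. Hermite interpolation of polynomial order, at points of $[0,K]$ that are $1/K$ apart, also has norm at most $K$.

Let $\mathcal P_n$ be the polynomials in $\xi$ of degree at most $n$, with the maximum coefficient norm. For a linear functional put $\|\Lambda\|_n=\max_{k\le n}|\Lambda(\xi^k)|$. Given points $c_i$ and an array $\Delta$, define

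$$J(\Delta)P=\sum_{i,l}\Delta_{il}\,P^{(l)}(c_i)/l!.$$

The *local moments* of a group of atoms about $c_i$ are the numbers $\sum_ja_j(\xi_j-c_i)^l$.

We also use a consequence of Brouwer's theorem.

**(B)** *Let the linear map $A$ have a right inverse $A^\dagger$. If $E$ is continuous and $\|A^\dagger\|\,\|E(v)\|\le r$ on the ball $\|v\|\le r$, then $Av+E(v)=0$ has a solution in that ball.*

Indeed, $v\mapsto-A^\dagger E(v)$ has a fixed point.

**Lemma 4.1.** *Fix an integer $c\ge1$. Let $m=2p+1$ and $n<m$, let $\Lambda$ be a rational functional on $\mathcal P_{m-1}$, and let $B,\zeta>0$ be rational. In polynomial time one can compute rational $h,\tau>0$ with the following properties. Put $y_k=\Lambda((1-h\xi)^k)$, and associate with $\nu=\sum_{j\le p}a_j\delta_{\xi_j}$ the nodes $x_j=1-h\xi_j$.*

*(a) If $\nu=\Lambda$ on $\mathcal P_n$ and all $a_j,\xi_j\in[0,B]$, then $x\in[\frac12,1]^p$, $\|b\|_2^2\le\frac1{32}$ and $\rho(a,x)\le\tau$.*

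*(b) If $\|\nu-\Lambda\|_n\ge\zeta$, where $a_j$ and $\xi_j$ may be complex, then $\rho(a,x)>2^{m^c}\tau$.*

*Proof.* Let $h\le1$. The residual components are $r_k=(\Lambda-\nu)((1-h\xi)^k)$. In case (a), the binomial expansion gives $\rho\le Ch^{n+1}$, where $C$ is computable, has polynomial length and is independent of $h$. In case (b), the identity

$$h^k(\Lambda-\nu)(\xi^k)=\sum_l(-1)^l\binom kl r_l$$

gives $\rho\ge\zeta(h/2)^n$. Take $\tau=Ch^{n+1}$, with $h<\zeta2^{-n-m^c}/C$ and $h\le1/(12pB)$. □

### 4.2. The box constraint

The upper bound will force two atoms to stay near each zero of a polynomial $\omega$. Multiplication by $\omega^3$ then suppresses these atoms and turns the remaining positive atoms into signed ones. We begin with an auxiliary signed problem whose signs can be predicted.

**Lemma 4.2.** *From a SUBSET SUM instance one can compute in polynomial time integers $s\le d\le2s-2$, a rational functional $\lambda$ on $\mathcal P_d$, and $\omega=\prod_{i=1}^N(\xi-c_i)$ with $N\ge1$ distinct positive rational zeros, such that:*

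*(a) For a yes-instance,*

$$\lambda(P)=\sum_{j=1}^s\gamma_j\,\omega(z_j)^3P(z_j)\qquad(P\in\mathcal P_d),$$

*where $1/K\le\gamma_j\le K$, and all the points $z_j,c_i$ lie in $[0,K]$ and are at least $1/K$ apart.*

*(b) For a no-instance, every real signed measure $\nu$ with at most $s$ real atoms satisfies $\|\nu-\lambda\|_d\ge1/K$.*

*Proof. Construction.* Put $\chi_i=(-1)^i\binom L{i-1}$ for $1\le i\le L+1$. Numbers $u(1),\dots,u(L+1)$ are the values of a polynomial $u\in\mathcal P_{L-1}$ exactly when

$$\sum_i\chi_iu(i)=0. \tag{4.1}$$

Define two allowed values $u_i^\pm$ by

$$(\chi_iu_i^-,\ \chi_iu_i^+)=\begin{cases}(1,\ 1+v_i),&i\le L,\\(-L-T,\ -L-T-\frac12),&i=L+1.\end{cases}$$

For any choice of allowed values, the sum in (4.1) lies in $\frac12\mathbb Z$. It can be zero exactly for yes-instances.

For a small $\sigma>0$, let $Q_\pm(t)=(t\mp1)((t\mp1)^2-\sigma^2)$ and

$$G_i=\frac{u_i^+Q_+-u_i^-Q_-}{u_i^+-u_i^-},\qquad F_i=\frac{u_i^+u_i^-(Q_--Q_+)}{u_i^+-u_i^-}.$$

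Then $G_i$ is a monic cubic, $F_i$ is a quadratic, and for scalars $\theta,w$,

$$\theta F_i+wG_i=\frac{u_i^+(w-\theta u_i^-)Q_+-u_i^-(w-\theta u_i^+)Q_-}{u_i^+-u_i^-}. \tag{4.2}$$

In particular $F_i+u_i^\pm G_i=u_i^\pm Q_\pm$, so $F_i$ and $G_i$ are coprime. With $t_i=(\xi-i)/\sigma^4$, define polynomials $f,g$ by

$$g=\prod_i\sigma^{12}G_i(t_i),\qquad\frac fg=\sum_i\frac{F_i(t_i)}{G_i(t_i)}.$$

The zeros of the $i$th factor of $g$ are $i+O(\sigma^4)$, so $f$ and $g$ are coprime.

Put $k=\deg g=3L+3$, $s=k+L-1$ and $d=k+s-2$. Let $\lambda(P)$ be the sum of the residues of $P/(fg)$ at the zeros of $g$. Equivalently, it is the coefficient of $\xi^{k-1}$ in $Pf^{-1}\bmod g$, so it is computable in polynomial time.

For $\pi\in\mathcal P_s$, the equations $\lambda(\pi\xi^l)=0$, $0\le l\le k-2$, say that $\pi f^{-1}\bmod g$ is constant. Their solutions are therefore

$$\pi=\theta f+ug,\qquad u\in\mathcal P_{L-1}. \tag{4.3}$$

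If $|\theta|,\|u\|\le K$, then on the complex disc $|t_i|\le5$,

$$\frac{\pi}{g/G_i(t_i)}=\theta F_i(t_i)+u(i)G_i(t_i)+O(\sigma^4),\qquad|g/G_i(t_i)|\ge\sigma^{12}/K. \tag{4.4}$$

*Proof of (a).* Choose $u$ with allowed values and set $\pi=f+ug$. If $u(i)=u_i^\pm$, the main term in (4.4) is $u_i^\pm Q_\pm$. At the ends of each of the three intervals

$$t_i\in\pm1+\sigma[l-\tfrac13,\ l+\tfrac13],\qquad l=-1,0,1, \tag{4.5}$$

$Q_\pm$ has opposite signs and modulus at least $\sigma^3/4$. So each contains a zero of $\pi$. For $1\le i<L$, there is another zero in

$$[i+\sigma,\ i+1-\sigma], \tag{4.6}$$

because $\pi/g=u+O(\sigma^3)$ there and $u(i)u(i+1)<0$. This accounts for all $s$ zeros $z_1<\dots<z_s$.

Since $\pi\equiv f\pmod g$ and $P/(\pi g)$ decays quadratically at infinity, the residue theorem gives

$$\lambda(P)=-\sum_j\frac{P(z_j)}{\pi'(z_j)g(z_j)}\qquad(P\in\mathcal P_d). \tag{4.7}$$

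Consider all the intervals (4.5), for both signs, together with (4.6). In the variable $\xi$ they are at least $\sigma^5/3$ apart. They contain no zero of $g$, since $|G_i(\pm1)|\ge1/K$. The interval containing a zero $z_j$ determines its index $j$. Also, $u$ has all its $L-1$ zeros in $(1,L)$, so the leading coefficient of $\pi$ has the sign $(-1)^L$ of $u(L)$.

The weight at $z_j$ in (4.7) thus has sign $-(-1)^{L+s-j}\,\mathrm{sign}\,g(z_j)$. This sign can be computed from the interval alone, without knowing $u$. Place zeros at the midpoints of suitable gaps between the intervals, and one or two more to their right, so that the resulting monic $\omega$ has this sign on each interval. Once $\sigma$ is fixed and $1/\sigma$ is absorbed into $K$, (4.7) gives (a).

*Proof of (b).* Take a real polynomial (4.3), normalized by $\max\{|\theta|,\max_i|u(i)|\}=1$. Put

$$e=\max_i\min_\pm|u(i)-\theta u_i^\pm|.$$

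For a no-instance, (4.1) gives $|\theta|/2\le2^Le$. Hence all $|u(i)|\le Ke$, and so $e\ge1/K$. At an index attaining $e$, (4.2) shows that the first expression in (4.4) equals

$$A(t-1)^3+B(t+1)^3+O(\sigma^2),\qquad1/K\le|A|,|B|\le K.$$

Let $\eta$ be the cube root of $-B/A$ in the open upper half-plane. The displayed cubic vanishes at $t_0=(1+\eta)/(1-\eta)$, where $|t_0|\le\sqrt3$ and $\mathrm{Im}\,t_0\ge1/K$. It factors as $A\prod_{\eta'}(t-1-\eta'(t+1))$ over the three cube roots, and each factor has modulus at least $1/K$ on $|t-t_0|=\frac12\mathrm{Im}\,t_0$. By (4.4) and Rouché's theorem, every polynomial in $\mathcal P_s$ within $\sigma^{13}$ of $\pi$ has a nonreal zero.

Now fix $\sigma$ and absorb $1/\sigma$ into $K$. Suppose that $\|\nu-\lambda\|_d\le\zeta$, and let $\tilde\pi$ be the node polynomial of $\nu$, scaled to norm one. Then $\lambda(\tilde\pi\xi^l)=O(\zeta)$ for $l\le k-2$. The pseudoinverse estimate puts $\tilde\pi$ within $O(\zeta)$ of a real polynomial (4.3), whose normalization requires a factor at most $K$. For a sufficiently small $\zeta=2^{-\mathrm{poly}(\ell)}$, this gives $\tilde\pi$ a nonreal zero, a contradiction. □

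**Theorem 4.1.** *Fix $1\le\kappa<2$ and an integer $c\ge1$. Given rational $y,R,\tau$ with $m=2p+1$, it is NP-hard to distinguish the following cases:*

*(Y) Some $a\in[0,R]^p$ and $x\in[\frac12,1]^p$ satisfy $\rho(a,x)\le\tau$.*

*(N) All $a\in[0,\kappa R]^p$ and $x\in\mathbb R^p$ satisfy $\rho(a,x)>2^{m^c}\tau$.*

*Proof.* We may assume that $\kappa$ is rational. Put $\eta=(2-\kappa)/3$ and $R=1+\eta$, so that $\kappa R\le2-\eta$. Take the objects of Lemma 4.2 and a new small parameter $\sigma$. Set $p=2N+s$ and $n=3N+d<2p$. On $\mathcal P_n$ define

$$\Lambda(P)=\sum_{i=1}^N\big(2P(c_i)+\sigma^4P''(c_i)\big)+\sigma^5\lambda(P\ \mathrm{div}\ \omega^3), \tag{4.8}$$

where div denotes the polynomial quotient. Put $\Lambda(\xi^k)=0$ for $k>n$.

*Yes-instances.* The functional $P\mapsto\lambda(P\ \mathrm{div}\ \omega^3)-\sum_j\gamma_jP(z_j)$ vanishes on $\omega^3\mathcal P_d$. It therefore equals $J(\Delta^0)$ on $\mathcal P_n$, for an array $\Delta^0=O(1)$ with $l\le2$.

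For $v=(\Delta,u,u')$ with $\|v\|\le\sqrt\sigma$, let the positive measure $\nu_v$ consist of:

- two atoms of equal weight near each $c_i$, whose local moments of orders $0,1,2$ are $(2,0,2\sigma^4)+\sigma^5(\Delta_i^0+\Delta_i)$;
- an atom of weight $\sigma^5(\gamma_j+u_j)$ at $z_j+u_j'/\gamma_j$, for each $j\le s$.

Each pair has variance $\sigma^4+O(\sigma^5)>0$. So it exists, depends continuously on $v$, and lies within $2\sigma^2$ of $c_i$. Taylor expansion gives

$$\sigma^{-5}(\nu_v-\Lambda)(P)=J(\Delta)P+\sum_j\big(u_jP(z_j)+u_j'P'(z_j)\big)+O(\sigma)\|P\|$$

on $\mathcal P_n$. Since $3N+2s\ge n+1$, Hermite interpolation provides a right inverse of the linear part with norm at most $K$. By (B), some $\nu_v$ equals $\Lambda$ on $\mathcal P_n$. It has $p$ atoms in $[0,K]$, with weights at most $1+O(\sigma^5)\le R$.

*No-instances.* Suppose that $\nu$ has $p$ real atoms, with weights in $[0,2-\eta]$, and that $\|\nu-\Lambda\|_n\le\sigma^6$. Let $P_i=\omega/((\xi-c_i)\omega'(c_i))$. Then

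$$\nu(\omega^2)=O(\sigma^4),\qquad\nu(P_i^2)=2+O(\sigma^4). \tag{4.9}$$

For $|\xi-c_i|>\sigma$ we have $P_i^2\le K\omega^2/\sigma^2$, and for $|\xi-c_i|\le\sigma$ we have $P_i^2=1+O(\sigma)$. Hence $\nu$ has mass $2+O(\sigma)$ within distance $\sigma$ of $c_i$.

Call an atom heavy if its weight is at least $\eta/(2p)$, and light otherwise. One heavy atom and all the light atoms together weigh at most $2-\eta/2$. So there are at least two heavy atoms near each $c_i$, and at most $s$ atoms are light.

By (4.9), $\omega(\xi_j)=O(\sigma^2)$ at every heavy atom. Since $\Lambda(\omega^3\xi^k)=\sigma^5\lambda(\xi^k)$, we obtain

$$\lambda(\xi^k)=\sigma^{-5}\sum_{j\ \mathrm{light}}a_j\omega(\xi_j)^3\xi_j^k+O(\sigma),\qquad k\le d.$$

For small $\sigma$ this contradicts Lemma 4.2(b). Lemma 4.1 with $\zeta=\sigma^6$ completes the reduction. □

An algorithm for the box problem that guarantees $0\le a_j\le\kappa R$ and $\rho\le2^{m^c}\rho^*+\epsilon$ would, with $\epsilon=\tau$, separate (Y) from (N) for the exponent $c+1$. Thus the factor 2 in Theorem 3.2 is optimal unless P = NP.

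### 4.3. The ball constraint

The preceding proof depends on positivity. The next reduction needs no constraint other than the ball.

**Theorem 4.2.** *Fix an integer $c\ge1$. Given rational $y,R,\tau$ with $m=2p+1$, it is NP-hard to distinguish the following cases:*

*(Y) Some $a\ge0$ and $x\in[\frac12,1]^p$, with $b_j=-\ln x_j$, satisfy $\|a\|_2^2+\|b\|_2^2\le R^2$ and $\rho(a,x)\le\tau$.*

*(N) All $a,x\in\mathbb C^p$ with $\|a\|_2\le(1+\frac1{16p})R$ satisfy $\rho(a,x)>2^{m^c}\tau$.*

*This holds even if $y$ consists of exact samples of a given positive sum of $p$ decaying exponentials.*

*Proof. Construction.* We start from distinct positive integers $c_1,\dots,c_N$, an integer $1\le s\le N-2$ and a target $T$. The question is whether $\sum_{i\in S}c_i=T$ for some $S$ with $|S|=s$. SUBSET SUM reduces to this form by taking the numbers $3^{i-1}$ and $3^Lv_i+3^{i-1}$, the cardinality $s=L$, and the target $3^LT+\sum_i3^{i-1}$.

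Put $\omega=\prod_i(\xi-c_i)$ and $\omega_S=\prod_{i\in S}(\xi-c_i)$. Compute rationals $\lambda_i$ such that $\sum_i\lambda_ic_i^k$ equals $0$ for $k<s-1$, equals $1$ for $k=s-1$, and equals $T$ for $k=s$. By adding a multiple of the null vector $(1/\omega'(c_i))_i$, we make every $\lambda_i$ nonzero. Then

$$\sum_i\lambda_i\omega_S(c_i)=T-\sum_{i\in S}c_i\qquad(|S|=s). \tag{4.10}$$

Let $M=2^{N+1}(\max_i c_i)^{2N^2}$ and $w_i=M^i$. For a small $r>0$, set

$$\sigma=r^{N+1},\qquad\theta_i=\frac{\sigma^2\lambda_i}{w_i\omega'(c_i)},\qquad\eta_i=\frac{\sigma^2w_i^3}{\lambda_i^2},\qquad d_i=c_i+\theta_i.$$

These choices give

$$\eta_i\theta_i^2\omega'(c_i)^2=\sigma^6w_i,\qquad\eta_i\theta_i^3\omega'(c_i)^3=\sigma^8\lambda_i. \tag{4.11}$$

Take $p=2N$, $n=3N+s$ and the positive measure $\Lambda=\sum_i(\delta_{c_i}+\eta_i\delta_{d_i})$.

*A solution $S$ gives a fit.* By (4.10), the functional $\sum_i\lambda_i\delta_{c_i}$ annihilates $\omega_S$. On $\mathcal P_s$ it therefore equals $\sum_i\lambda_i'\delta_{c_i}$, for some $\lambda'=O(1)$ supported on $S$. Put

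$$\Delta_{i3}^0=\sigma^8(\lambda_i'-\lambda_i)/\omega'(c_i)^3.$$

The functional $P\mapsto\sum_i\Delta^0_{i3}P'''(c_i)/6$ vanishes on $\omega^3\mathcal P_s$. Hence we can choose $\Delta_{il}^0=O(\sigma^8)$ for $l\le2$ so that $J(\Delta^0)=0$ on $\mathcal P_n$.

Recall that a mass $m_0>0$, a mean, a variance $V>0$ and a third central moment $H$ determine a positive two-atom measure continuously. Its atoms differ from the mean by the roots of $t^2-(H/V)t-V$. The sum of its squared weights is

$$\frac{m_0^2}{2}\Big(1+\frac{H^2}{H^2+4V^3}\Big). \tag{4.12}$$

For $\|\Delta\|\le\sigma^{19/2}$, let $\nu_\Delta$ have two atoms near each $c_i$, with local moments

$$(1+\eta_i,\ \eta_i\theta_i,\ \eta_i\theta_i^2,\ \eta_i\theta_i^3)+\Delta_i^0+\Delta_i.$$

Here $\sigma^6/K\le V\le K\sigma^6$ and $H=O(\sigma^8)$. The atoms are thus within $O(\sigma^2)$ of $c_i$, and their fourth local moment is $O(\sigma^{10})$. It follows that $\nu_\Delta-\Lambda=J(\Delta)+O(\sigma^{10})$ on $\mathcal P_n$. Since $n<4N$, Hermite interpolation and (B) give a $\Delta$ with $\nu_\Delta=\Lambda$ on $\mathcal P_n$.

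For $i\notin S$, (4.11) gives $H=O(\sigma^{19/2})$, so (4.12) equals $\frac12+O(\sigma)$. For $i\in S$, it is at most $1+O(\sigma)$. Therefore

$$\|a\|_2^2\le\frac{N+s}2+\frac1{32}. \tag{4.13}$$

*A fit gives a solution.* Suppose that $\nu=\sum_{j\le2N}a_j\delta_{\xi_j}$, with complex amplitudes and nodes, satisfies

$$\|a\|_2^2\le\frac{N+s}2+\frac14,\qquad\|\nu-\Lambda\|_n\le\sigma^9. \tag{4.14}$$

We recover $S$ in four steps.

**1. Basic identities.** Let $\pi$ be $\prod_j(\xi-\xi_j)$ scaled to norm one. Then $\Lambda(\pi P)=O(\sigma^9)\|P\|$ on $\mathcal P_{N+s}$. Taking $P=\omega/(\xi-c_i)$ gives

$$|\pi(c_i)|\le K\sigma^2\max_l|\pi(d_l)|+K\sigma^9.$$

We obtain successively $\pi(c_i)=O(\sigma^2)$, $\pi(d_i)=O(\sigma^2)$ and $\pi(c_i)=O(\sigma^4)$ for all $i$. Hence the numbers $W_i=\eta_i\pi(d_i)\omega(d_i)$ satisfy

$$W_i=\sigma^6w_i\frac{\pi'(c_i)}{\omega'(c_i)}+O(\sigma^8),\qquad\sum_iW_iP(d_i)=O(\sigma^9)\|P\|\quad(P\in\mathcal P_s). \tag{4.15}$$

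Next apply $\nu-\Lambda$ to the polynomial $((\pi\omega)(z)-(\pi\omega)(\xi))/(z-\xi)$. For $|z|\le K$ outside the supports, this gives

$$\pi(z)\omega(z)\,(\nu-\Lambda)\Big(\frac1{z-\xi}\Big)=-\sum_i\frac{W_i}{z-d_i}+O(\sigma^9). \tag{4.16}$$

**2. Few nodes are far from the $c_i$.** Choose a radius in $[r/2,r]$ such that the circles of this radius about the $c_i$ stay at distance at least $r/(10N)$ from all nodes. This is possible because the excluded radii have total length at most $2r/5$.

We can write $\pi=C\prod_j\big((\xi-\xi_j)/\max\{1,|\xi_j|\}\big)$ with $|C|\ge2^{-2N}$. On the circles, therefore, $|\pi\omega|\ge r^{2N+1}/K$. Also $|z-d_i|\ge r/4$, so (4.16) gives $(\nu-\Lambda)(1/(z-\xi))=O(\sigma^4)$ there. Integration shows that the amplitudes inside each circle sum to $1+O(\sigma^2)$.

Let $e_i\ge1$ count the nodes inside the $i$th circle, and put $t=2N-\sum_ie_i$. Since $1/e\ge(3-e)/2$ for positive integers $e$, the Cauchy–Schwarz inequality gives

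$$\|a\|_2^2+O(\sigma^2)\ge\sum_i\frac1{e_i}\ge\frac{N+t}2.$$

By (4.14), $t\le s$.

**3. Exactly two nodes are near each $c_i$.** Put $\pi_0=\prod_i(\xi-c_i)^{e_i-1}$ and $I=\{i:e_i=1\}$. Factoring out the nodes inside the circles gives

$$\pi=\omega\pi_0\pi_1+O(r),\qquad\pi_1\in\mathcal P_t,\quad1/K\le\|\pi_1\|\le K.$$

By (4.15),

$$\sum_{i\in I}w_i\pi_0(c_i)\pi_1(c_i)c_i^k=O(r),\qquad k=0,\dots,t. \tag{4.17}$$

We have $|I|=t+\sum_{i\notin I}(e_i-2)\ge t$. Suppose that $|I|>t$, and regard (4.17) as a system for the coefficients of $\pi_1$. By the Cauchy–Binet formula, its integer matrix has determinant

$$\sum_{U\subseteq I,\ |U|=t+1}M^{\sum_{i\in U}i}\ \prod_{i\in U}\pi_0(c_i)\prod_{i<l,\ i,l\in U}(c_i-c_l)^2.$$

Exactly one term has the highest power of $M$. The coefficients of the terms are nonzero integers whose moduli sum to at most $M/2$. The determinant is therefore nonzero, and $\|\pi_1\|=O(r)$, a contradiction.

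Thus $|I|=t$ and $e_i=2$ outside $I$. Solving the Vandermonde system (4.17) gives $\pi_1(c_i)=O(r)$ on $I$. So $\pi_1=\gamma\omega_I+O(r)$ and $\pi=\gamma\omega^2+O(r)$, where $1/K\le|\gamma|\le K$. We may now rescale $\pi$ to be monic, preserving (4.15) and (4.16). By Rouché's theorem, exactly two nodes lie within $O(\sqrt r)$ of each $c_i$.

**4. Recovery of the subset.** Multiply (4.16) by $(z-c_i)^l/(\pi\omega)(z)$ and integrate over $|z-c_i|=1/3$. The local moments of the $i$th pair satisfy

$$m_0=1+O(\sigma^2),\qquad m_1=O(\sigma^4),\qquad m_2=O(\sigma^6).$$

If this pair has weights $a',a''$ and nodes $c_i+t'$, $c_i+t''$, then

$$a'a''(t'-t'')^2=m_0m_2-m_1^2=O(\sigma^6). \tag{4.18}$$

Let $S_0$ be the set of pairs with $|a'a''|<1/(16N)$. Up to $O(\sigma^2)$, each of them contributes at least $1-1/(8N)$ to $\|a\|_2^2$, and every other pair contributes at least $1/2$. By (4.14), $|S_0|\le s$. Enlarge $S_0$ to a set $S$ of size $s$.

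For $i\notin S$, (4.18) and the identity $m_0t'=m_1+a''(t'-t'')$ give $t',t''=O(\sigma^3)$. Hence

$$\pi(d_i)=\theta_i^2\big(\omega'(c_i)^2+O(\sqrt r)\big),\qquad W_i=\sigma^8\big(\lambda_i+O(\sqrt r)\big).$$

Use (4.15) with $P=\prod_{i\in S}(\xi-d_i)$ and divide by $\sigma^8$. By (4.10),

$$T-\sum_{i\in S}c_i=O(\sqrt r).$$

The left side is an integer, so it vanishes when $r$ is small.

*Conclusion.* Choose a rational $R>0$ with $\frac1{16}\le R^2-\frac{N+s}2\le\frac18$. Since $R^2\le p/2$,

$$\Big(1+\frac1{16p}\Big)^2R^2\le R^2+\frac3{32}<\frac{N+s}2+\frac14.$$

Apply Lemma 4.1 with $\zeta=\sigma^9$. A yes-instance gives (Y) by (4.13). A no-instance excludes (4.14), and so gives (N). Taking $B$ large enough to include the nodes of $\Lambda$, the data $y$ are exact samples of a positive sum of $p$ decaying exponentials. □

**Corollary 4.1.** *Minimizing the Tikhonov functional $\rho(a,x)^2+\mu\|a\|_2^2$, with $\mu>0$ part of the input, is NP-hard. This holds over real or complex variables, and also over $a\ge0$, $x\in[\frac12,1]^p$.*

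*Proof.* In Theorem 4.2 take $c=1$ and $\mu=16p\tau^2/R^2$. The infimum is at most $(16p+1)\tau^2$ in case (Y) and at least $(16p+2)\tau^2$ in case (N). □

## 5. Discussions

For exponential fitting, the difficulty with box and ball constraints identified in [14] belongs to the problem itself. Unless P = NP, no polynomial time method, separated or unseparated, can enforce either constraint in (1.3) and always approximate the optimal residual within $2^{m^c}$. This is compatible with fast local convergence. For nonnegative amplitudes, enlarging the box by the factor 2 restores a polynomial approximation ratio, and no smaller constant does.

The results have some limits. For the ball we have not closed the gap between $1+1/(16p)$ and $\sqrt2$, and the algorithm does not cover signed amplitudes. We do not claim that the residual factor $10\sqrt m$ is optimal. The hard instances have tightly clustered exponents and require high precision, so they do not establish strong NP-hardness. Finally, the running time bound uses the ellipsoid method, and we have not tested Algorithm 2.1 numerically. Its output could serve as a starting point for constrained versions of the local methods in [14].
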